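# Exponential clustering permits volume-law entanglement in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable tomography relies on the expectation that a pure state with short-ranged correlations has a compact description and is identified by its local reductions [1, 2]. On a chain, exponential decay of correlations implies an area law and an efficient matrix product description. Brandão and Horodecki, who proved this, asked whether it persists in higher dimensions [3]. Here we show that it does not. We construct pure states of qubits on arbitrarily large three-dimensional lattices that have volume-law entanglement, although any two regions $X,Y$ at distance $\ell$ have correlations at most $C\min(|X|,|Y|)\,2^{-\ell/\xi}$, with $C$ and $\xi$ constant. In four or more dimensions the prefactor is constant as well. In two dimensions we obtain a volume law when the decay is required only beyond a distance that grows subpolynomially with system size. In each case, doubly exponentially many such states have almost identical reductions on all boxes up to a quarter of the system's width. Decay of correlations in these forms therefore guarantees neither an efficient description, nor efficient tomography, nor a local certificate.

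---

Matrix product state (MPS) tomography estimates a many-body state from its reductions to small groups of neighbouring spins, and certifies the estimate from data of the same kind [2]. Lanyon *et al.* demonstrated the method with trapped ions and proved that the certificate is efficient for one-dimensional quench states [1]. Their physical explanation is that such states have a finite correlation length. On a chain this property alone ensures an efficient MPS description [3]. They noted that the corresponding statement in two dimensions was unknown.

The obstacle is data hiding: two regions can share a great deal of entanglement that no product of observables detects [4, 5]. It is easy to hide entanglement across one chosen partition. A counterexample must hide it across all partitions at once, including those with disconnected or fractal regions.

We use the correlation measure of Ref. [3],
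$$\mathrm{Cor}(X:Y)=\max_{\|O_X\|,\|O_Y\|\le1}\big|\langle O_XO_Y\rangle-\langle O_X\rangle\langle O_Y\rangle\big|,$$
where the operators may act on the whole of $X$ and $Y$. Our result is as follows. For every $d\ge2$ there are constants $c,C,\xi>0$ and infinitely many cubic lattices of $N=L^d$ qubits, each carrying a subspace $\mathcal C$ of dimension at least $2^{cN}$ and a family $\mathcal F\subset\mathcal C$ of pure states, with four properties.

**(i) Clustering.** In every state of $\mathcal F$, any two sets of qubits $X,Y$ at distance $\ell\ge1$ obey
$$\mathrm{Cor}(X:Y)\le\begin{cases}C\,2^{-\ell/\xi}, & d\ge4,\\ C\min(|X|,|Y|)\,2^{-\ell/\xi}, & d=3,\\ 2^{-\ell/\xi}\quad\text{if }\ell\ge\ell_0=2^{C\sqrt{\log N\log\log N}}, & d=2.\end{cases}$$

**(ii) Equal reductions.** On any box with sides at most $L/4$, the reductions of any two states of $\mathcal C$ differ in trace norm by less than every inverse polynomial in $N$.

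**(iii) Volume law.** For every state of $\mathcal C$ and every partition of the lattice into such boxes, the entanglement entropies of the boxes sum to at least $cN$.

**(iv) Many states.** The family $\mathcal F$ has at least $2^{2^\nu}$ members, with pairwise fidelities at most $1/2$. Here $\nu=cN$ for $d=2,3$, and $\nu=L^{d-1-o(1)}$ for $d\ge4$.

For $d\ge4$, property (i) is the hypothesis of Ref. [3] with constant parameters. For $d=3$ the prefactor depends on the size of the regions, as it does in the clustering theorems for gapped ground states [6].

Each stage of certified tomography fails for these states. By (iii), some box has entropy proportional to $N$, so a projected entangled pair state (PEPS) needs bond dimension $2^{\Omega(L)}$ even to reach a small constant error. By (iv) and Holevo's bound, learning an unknown member of $\mathcal F$ to fidelity $0.9$ takes $\Omega(2^\nu/N)$ copies with any measurement. By (ii), local reductions known to inverse-polynomial precision cannot exclude the maximally mixed state on $\mathcal C$, whose fidelity with every pure estimate is at most $2^{-cN}$.

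The two-dimensional result also bears on the question in Ref. [1]. Tile a larger lattice of $N'\approx2^{\ell_0}$ qubits with our states. The result satisfies $\mathrm{Cor}\le N'2^{-\ell/\xi}$ at every distance, the type of bound that holds after a quench of fixed duration. Describing even one tile can require $2^{cN}$ bits, which exceeds every quasi-polynomial in $N'$.

The idea of the construction is now described. In a generic tensor network, a region controls the tensors enclosed by its minimal cut [7]. If the cuts of $X$ and $Y$ share an edge, that edge is a visible entangled pair. If a layer of scrambling tensors separates the cuts, their entanglement is hidden. We therefore need a network in which every part of every minimal cut moves whenever its region is enlarged by one layer.

We use a hierarchy of hubs joined by long lines. The position of the cut on each line behaves like a mass on a spring, and triangular couplings pass its motion from one scale to the next. At scale $r$ a line needs about $r$ positions, and a coupling that is itself hidden uses about $r^2$ entangled pairs. A block of side $r$ holds $r^d$ qubits. Three dimensions thus leave room to spare, while two are borderline.

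The closest earlier construction is Hastings's random multiscale state on a chain, designed to test the tightness of the Brandão–Horodecki bound [8]. Expander states [5] and the counterexample to the area law on general graphs [9] concern a single cut. Ge and Eisert found lattice states with no efficient description and vanishing correlations between local observables [10]. We build on random tensor networks [7], including their stabilizer and link-state variants [11, 12].

In conclusion, exponential clustering alone cannot justify tensor network tomography in three or more dimensions. Our states are not translation invariant, and we do not claim that they are gapped ground states. An area law and polynomial PEPS approximations have recently been derived from a spectral gap in two dimensions [13]. Any extension of those results to three dimensions must use more than the clustering in (i). Whether $\ell_0$ can be made constant for $d=2$, and whether the prefactor can be removed for $d=3$, remain open.

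---

# Supplementary Material

Logarithms are base 2 and distances use the maximum norm. The constants $c,C>0$ depend only on $d$ and may change from line to line.

## I. BACKGROUND

### A. Maximal correlation

For a pure state $\psi$, let $\Pi_X$ project onto the subspace $\{O_X\psi\}$. It equals the support projector of the reduction to $X^c$. For disjoint $X,Y$ define
$$\alpha(X:Y)=\|\Pi_X\Pi_Y-\psi\psi^\dagger\|.$$
This is the maximal correlation [14]. It is the second singular value of $\Pi_X\Pi_Y$, it increases with $X$ and $Y$, and it bounds $\mathrm{Cor}(X:Y)$.

**Lemma 1.** *If $X\subset X'\subset Y^c$, then $\alpha(X:Y)\le\alpha(X:X'^c)\,\alpha(X':Y)$. For a tensor product of states, $\alpha$ is the maximum over the factors.*

*Proof.* We have $\Pi_X\le\Pi_{X'}$ and $\Pi_Y\le\Pi_{X'^c}$. The two larger projectors act on complementary regions and commute. Hence $\Pi_X\Pi_Y=(\Pi_X\Pi_{X'^c})(\Pi_{X'}\Pi_Y)$, and all four projectors fix $\psi$. The second claim holds because singular values multiply under tensor products. ∎

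### B. Link states

A *link state* $\Phi$ is a product of pure states, called links, each shared by several nodes. An edge of weight $w$ is a link of $w$ Bell pairs. Nodes are either *sites* or *interior vertices*. Given a vector $g_v$ on the qubits of each interior vertex, put $G_V=\bigotimes_{v\in V}\langle g_v|$. Let $\mathcal H(U)$ be the support of the reduction of $\Phi$ to $U^c$. It is a tensor product over links.

For a network of edges, $F(S)$ is the weight of the edges leaving $S$. A *field* $\mu$ is a nonnegative function on interior vertices, and $\mu(S)$ is its sum over $S$. A set $U$ is *stable* if
$$F(U\cup D)\ge F(U)+\mu(D)$$
for every set $D$ of interior vertices outside $U$.

We use the Lovász local lemma in the following form [15]. Suppose events depend on independent variables and are assigned numbers $x_E\in(0,1)$. If $\Pr(E)\le x_E\prod(1-x_{E'})$ for each $E$, with the product over the other events sharing a variable with $E$, then with positive probability none occurs.

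## II. EXACT HIDING IN NETWORKS OF EDGES

### A. Tensors with few Pauli components

The tensors below come from small-bias sets, whose hiding properties were used in Ref. [16].

**Lemma 2.** *Consider a network of edges in which interior vertex $v$ holds $q_v$ qubits. Let $\lambda\le1/2$. Suppose that $\mu_v\ge C(\deg v+\log(q_v/\lambda))$ and that the empty set is stable. Then there are vectors $g_v$ with the following properties.*

*(a) If $U$ is stable and $V$ is a set of interior vertices outside $U$, then $G_V$ is an isometry on $\mathcal H(U)$.*

*(b) Let $\psi$ result from contracting all interior vertices. Let $A,B$ be disjoint stable sets joined by no edge, with sites $X,Y$. Then $\alpha(X:Y)\le\lambda$.*

*If a vertex $o$ of degree one has $\mu_o\ge Q+C$, these properties hold for every $g_o$ of norm $2^{q_o/2}$ in some subspace of dimension $2^Q$.*

*Proof.* Choose a set $E$ of $h=\lceil4q_v/\lambda^2\rceil$ random strings in $\mathbb F_2^{q_v}$. Stability of the empty set gives $q_v\ge\mu_v$, so $h^4\ll2^{q_v}$. By Hoeffding's inequality and a union bound, we can arrange that the strings are distinct, that distinct pairs have distinct sums, and that every nontrivial parity has bias at most $\lambda$.

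The uniform superposition $t$ over $E$ then has all nontrivial Pauli expectations at most $\lambda$ in modulus. They vanish unless the bit-flip part lies in $E+E$. Apply an independent uniform Clifford unitary to $2^{q_v/2}t$ to obtain $g_v$. Thus
$$g_vg_v^\dagger=\sum_\sigma c_v(\sigma)\,\sigma,\qquad c_v(\mathbb 1)=1,\qquad |c_v(\sigma)|\le\lambda\ \ (\sigma\ne\mathbb 1).$$
The strings that occur, and their pairwise products, lie in a set $\mathcal P_v$ of size at most $h^42^{q_v}$, ignoring phases. A fixed nontrivial string lies in $\mathcal P_v$ with probability at most $2h^42^{-q_v}$. At $o$, let $t$ be any state of $Q$ qubits padded with zeros. Then $h^4$ becomes $2^Q$, and $|c_o|\le1$.

A *defect* for $(U,V)$ is a nontrivial assignment of Pauli strings to the edges meeting $V$ such that each $v\in V$ sees an element of $\mathcal P_v$, and all edges from $V$ to $(U\cup V)^c$ are trivial. We show that defects can be excluded for all stable $U$ at once.

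Given a defect, take a connected component $D$ of the vertices of $V$ that see nontrivial strings. Split its boundary edges into those ending in $U$, of total weight $w_1$, and the rest, of total weight $w_0$. The latter are trivial, and stability gives $w_0-w_1\ge\mu(D)$. For a fixed split, the number of assignments is
$$2^{\sum_{v\in D}q_v+w_1-w_0}\le\prod_{v\in D}2^{q_v-\mu_v}.$$
There are at most $\prod_{v\in D}2^{\deg v}$ splits. So the probability that $D$ supports such an assignment is at most $\prod_{v\in D}2^{-\deg v-4}$.

Put $x_D=\prod_{v\in D}2^{-\deg v-3}$. In bond percolation with parameter $1/2$, the cluster of $v$ equals a given connected $D\ni v$ with probability at least $\prod_{u\in D}2^{-\deg u}$. Hence $\sum_{D\ni v}x_D\le1/8$, and the local lemma excludes all defects.

For (a), expand $G_V^\dagger G_V$ in Pauli strings and compress to $\mathcal H(U)$. Every surviving term other than the identity would be a defect.

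For (b), let $M$ consist of the interior vertices outside $A\cup B$. Let $\chi_A$ be the state of the edges meeting $A$ after the interior of $A$ is contracted, and define $\chi_B$ likewise. By (a), $\|O_X\chi_A\|=\|O_X\psi\|$, and similarly for $B$. Expanding at $M$ gives
$$\langle O_Y\psi,O_X\psi\rangle=\sum_\sigma\pm c(\sigma)\,\langle\sigma_A\chi_A,O_X\chi_A\rangle\,\langle O_Y\chi_B,\sigma_B\chi_B\rangle .$$
Here $\sigma$ labels the edges meeting $M$, is trivial on edges to sites outside $X\cup Y$, and has $c(\sigma)=\prod_{v\in M}c_v\neq0$. Its restrictions to the edges reaching $A$ and $B$ are $\sigma_A$ and $\sigma_B$.

The vectors $\sigma_A\chi_A$ are orthonormal. Indeed, for $\sigma\ne\sigma'$, a nonzero Pauli term in their inner product would extend $\sigma\sigma'$ through the interior of $A$ to a defect with $U=B$. The vectors $\sigma_B\chi_B$ are orthonormal for the same reason.

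Every nontrivial $\sigma$ has $|c(\sigma)|\le\lambda$, because one that is nontrivial only at $o$ would be a defect. By the Cauchy–Schwarz and Bessel inequalities, the nontrivial terms sum to at most $\lambda\|O_X\psi\|\|O_Y\psi\|$. The trivial term is a form of rank one, so $\alpha\le\lambda$. ∎

### B. A hiding state on a ring

Take a ring of odd length $R\ge243$. The *ring network* has a node for each arc of at most $(R+1)/2$ points, and its sites are the single points. For each longer arc $[a,b]$, lay a *wire* of weight $m$ along the path
$$a,\ [a,a+1],\ \dots,\ [a,b],\ [a+1,b],\ \dots,\ b .$$
Merge parallel edges, so that all degrees are at most four. This is a discrete form of the kinematic space of Ref. [17].

Call an arc $K$, possibly empty, *short* if $|K|\le0.4R$. Its *tent* is the set of arcs contained in it. The tent of $K^c$ is defined as the complement of the tent of $K$.

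**Lemma 3.** *Let $K$ or $K^c$ be a short arc. The tent $\hat K$ has $F(\hat K)=m|K|(R-|K|)$, and every set $S$ with the same sites obeys*
$$F(S)\ge F(\hat K)+cm\,|S\,\triangle\,\hat K|.\tag{1}$$
*If $m\ge C\log(R/\lambda)$, there is a* ring state *on the sites in which every such $K$ has a flat entanglement spectrum of entropy $m|K|(R-|K|)$. Moreover, if $K^+$ is short and extends $K$ by $t$ points at both ends, then $\alpha(K:(K^+)^c)\le\lambda^t$.*

*Proof.* Take $K=[1,p]$ short. A wire crosses the boundary of $\hat K$ once if exactly one of its ends lies in $K$, and otherwise never. This gives $F(\hat K)$. Call a wire *wasteful* if it crosses the boundary of $S$ more often than this. For (1), it suffices to bound $|S\triangle\hat K|$ by a constant times the number of wasteful wires.

Let $I\in S\triangle\hat K$. If zero or two ends of $I$ lie in $K$, its own wire is wasteful. Otherwise $I\in S$, and up to reflection $I=[a,b]$ with $1\le a\le p<b$. Call $b$ *near* if $b\le p+R/20$.

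If $b$ is near, $I$ lies on at least $R/20$ wires $[a',b]$ with $a'\le0$, and all are wasteful. These families are disjoint for different $b$, and at most $R$ arcs end at $b$.

If $b$ is not near and the wire of $I$ is not wasteful, then $S$ contains $[a,b']$ for every near $b'$. This produces $cR^2$ wasteful wires, while there are at most $R^2$ arcs in total. Thus (1) holds.

All tents are therefore stable for the field $cm$, and we apply Lemma 2. Part (a), used on both sides of the cut, gives the spectrum. Every neighbour of an arc in $K$ lies within $K$ extended by one point at both ends, so part (b) gives the case $t=1$. Lemma 1 gives general $t$. ∎

## III. THE NETWORK

### A. Construction

Fix a number of levels $J$. Let $k_1,\dots,k_J$ be large powers of 3 with $k_j\le k_{j+1}\le3k_j$. Let $\eta_j/2\le\eta_{j+1}\le\eta_j\le1/5$, with $\sum_j\eta_j\le1$. Put $k_0=1$ and $r_j=k_0\cdots k_j$.

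*Tree.* The sites form a cube of side $r_J$. Divide it into cubes of side $r_j$, and give each a *hub* of level $j$. For $j\ge1$ its children are the $k_j^d$ hubs of level $j-1$ inside it. A level-0 hub has its site as its only child. The level-$J$ hub, called the root, is the only child of an *apex* $o$.

*Lines.* Adjacent hubs of level $j$ are joined by a *horizontal line* of level $j$. For $1\le j<J$, a *cell* of level $j$ consists of two adjacent level-$j$ hubs and their children. The root and its children form the cell of level $J$. Within each cell, every pair of hubs with no horizontal line gets a *private line*, whose level is that of the cell.

A line $e$ of level $j$ is a path with $n_e=n_j$ inner vertices. Here $n_j$ is the least power of 3 with
$$n_j\ge100\,k_j^{4d}\,r_j\prod_{i=1}^j(\theta^2\eta_i)^{-1},\tag{2}$$
and $\theta$ is a small constant fixed in Lemma 6.

*Triangles.* Every triple of hubs in a level-$j$ cell spans a triangle $T$. It is *heavy*, with $\tau_T=\tau_j$, if it contains a horizontal line and hubs of both levels. Otherwise $\tau_T=\tau_jk_j^{-2d}$. Its perimeter is treated as a ring of $3n_j$ points, with each inner vertex of a side $e$ holding $n_j/n_e$ consecutive points. We set $m=\tau_T/n_j^2$.

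*Weights.* Put $\Theta_e=\sum_{T\ni e}\tau_T$ and $\kappa_e=10^4\Theta_e$. The edges of $e$ have weights
$$w_e+\kappa_e\left(i/n_e-\tfrac12\right)^2,\qquad i=0,\dots,n_e .$$
For each level-$j$ hub and each of its child hubs, one line between them is a *trunk*, with $w_e=W_j$. All other lines have $w_e=\kappa_e$. For $j<J$ set $W_{j+1}=\lfloor(1-\eta_j)k_j^dW_j\rfloor$. A single edge of weight $W_{J+1}=\lfloor k_J^dW_J/2\rfloor$ joins the root to $o$. A single edge of weight $4W_1$ joins each site to its hub.

Finally, $\tau_j$ is a multiple of $4k_j^{2d}n_j^2$ between $c_1\eta_jW_j/2$ and $c_1\eta_jW_j$, for a small constant $c_1$. The parameters of Section V allow this choice, and all weights are then integers.

We have $\tau_{j+1}\le2k_j^d\tau_j$. Counting triangles gives, at level $j\ge1$,
$$\kappa_e\le C\tau_j\ \text{ for a private line},\qquad\sum_{e\ni v}\kappa_e\le Ck_j^d\tau_j\ \text{ for a hub }v.\tag{3}$$
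For a level-0 hub the sum is at most $C\tau_1$.

For a set $S$, let $x_e$ be the fraction of inner vertices of $e$ in $S$, and put $x_T=\sum_{e\in T}x_e$. A line is *regular* if no edge on it is cut, or if exactly one is cut and $x_e\in[0.4,0.6]$. In the second case it is *mixed*. We use two versions of the network.

- **Version I.** Each triangle is filled with a ring network, and $F$ is the cut weight.
- **Version II.** Each triangle carries a ring state as a single link. It contributes $\tau_Tx_T(3-x_T)$ to $F$ if its three lines are regular, and zero otherwise. Cut edges contribute their weights.

A set is *regular* if all lines are regular and, in Version I, it meets every triangle in a tent. For regular sets, each triangle contributes $\tau_Tx_T(3-x_T)$ in both versions.

For a *base level* $b$, put
$$\Lambda_j=k_j^{-8d}\,\tau_j\min(1,r_b/n_j).$$
A field is *admissible* at base $b$ if $\mu_o\le\Lambda_J$ and, in every level-$j$ cell, it is at most $\Lambda_j$ on each hub, $\Lambda_j/n_j$ on each line vertex, and $\Lambda_j/n_j^2$ on each vertex inside a triangle. Write $U(X)$ for any minimiser of $F-\mu$ among sets whose sites are exactly $X$. Such a set is stable. All fields below are admissible.

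### B. The shape of minimal cuts

Put $t_j=\eta_jk_j^d/4$ for $1\le j<J$, and $t_J=k_J^d/5$. Level-0 hubs and the apex have threshold $t=1$.

**Lemma 4.** *The set $U(X)$ is regular, and its mixed lines have $|x_e-\frac12|\le0.04$. Each hub, and the apex, has at least its threshold number of children on its own side of the cut.*

*Proof.* After minimisation over its interior, a triangle contributes between $-\tau_T$ and $9\tau_T$ to $F-\mu$. The total field on a line is at most $\Theta_e$. So rearranging the inner vertices of a line changes all terms other than its own edges by at most $11\Theta_e$.

Two superfluous cuts cost at least $2\kappa_e$. A single cut more than $0.04$ from the centre costs more than $11\Theta_e$ above a central one. Neither can occur. In Version I, Eq. (1) then forces tents.

Suppose a level-$j$ hub has $a$ children on its side. Move it to the other side, and reset its lines to be uncut or cut centrally. By (3), for small $c_1$, the change in $F-\mu$ is at most
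$$(2a-k_j^d)W_j+W_{j+1}+\tfrac12\eta_jk_j^dW_j .$$
This is negative if $a<t_j$. For a level-0 hub or the apex, the edge to its child outweighs everything else. ∎

In particular, every node on a line or in the tree is connected to a site by edges on its own side of the cut.

Call a set $\Sigma$ of tree nodes *closed* if it contains every node that has at least its threshold number of children in $\Sigma$. Let $U[\Sigma]$ be the regular set with these tree nodes whose mixed lines have $x_e=\lceil0.55n_e\rceil/n_e$. Every node on a line or in the tree outside $U[\Sigma]$ is connected to a site within the complement.

**Lemma 5.** *If $\Sigma$ is closed, then $U[\Sigma]$ is stable.*

*Proof.* Minimise $F-\mu$ among sets with the same sites that contain the tree nodes and line vertices of $U[\Sigma]$. The moves of Lemma 4 remain available, with cuts placed at $\lceil0.55n_e\rceil/n_e$. Thus each line is cut at most once. A lowest extra tree node would have too few children on its side, so there are no extra tree nodes.

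A cut beyond $0.6$ costs more than $11\Theta_e$ above the prescribed one, so the minimiser is regular. Moving any advanced cut back one step saves at least $0.1\kappa_e/n_e$ on the line and costs at most $5\Theta_e/n_e$ elsewhere. Hence the minimiser is $U[\Sigma]$. ∎

### C. Cuts of separated regions do not touch

**Lemma 6.** *Let the field be admissible at base $b<J$, and let $\mathrm{dist}(X,Y)\ge2r_b$. Then $A=U(X)$ and $B=U(Y)$ are disjoint, and no edge joins them. On any triangle meeting both, the two cuts of $A$ can each be advanced by $r_b$ vertices while staying regular and disjoint from $B$.*

*Proof.* A hub in $A$ has a descendant in $X$, and a hub in $B$ has one in $Y$. So no line or cell of level at most $b$ meets both sets.

*Step 1: a displacement of the cut.* We assign a push $\phi_e$ to the lines that are mixed for $A$. Put
$$u_b=\tfrac1{25},\qquad u_j=\theta^2\eta_ju_{j-1}/k_j\quad(j>b).$$
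Horizontal lines of level $j\ge b$ get $u_j$. A private line of level $j>b$ gets

- $\theta u_{j-1}$, if it shares a heavy triangle with a mixed horizontal line of level $j-1$;
- otherwise $\theta k_j^{-2d}u_{j-1}$, if it shares any triangle with such a line;
- otherwise $\theta^2k_j^{-4d}u_{j-1}$.

All other pushes are zero. By (2), every nonzero push is at least $4r_b/n_e$. Round each down to a multiple of $1/n_e$, losing at most half. Write $\phi_T=\sum_{e\in T}\phi_e$. We claim that, for small $\theta$, every line of level $j>b$ obeys
$$5\kappa_e\phi_e\le p_e:=\sum_{T\ni e}\tau_T\phi_T .\tag{4}$$

For the first two kinds of private line this follows from (3). Consider a line $xy$ of the third kind, with $x\in A$. By Lemma 4 the children in its cell are not all on one side, so there is a mixed horizontal line $aa'$ between children, with $a\in A$. The line $xa'$ is mixed and shares one triangle with $aa'$ and another with $xy$. Its push is at least $\theta k_j^{-2d}u_{j-1}/2$, which gives (4).

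Now consider a mixed horizontal line $vv'$, with $v'\notin A$. Its $2k_j^d$ children form a box with at least $t_j$ children on each side. Join each pair on opposite sides by a path that corrects one coordinate at a time. There are at least $t_jk_j^d$ pairs, and each grid edge lies on at most $Ck_j^{d+1}$ paths. So at least $c\eta_jk_j^{d-1}$ children $a\in A$ are ends of mixed horizontal lines in the box.

For each such $a$, the line $av'$ is of the first kind and lies in the heavy triangle $avv'$. Hence $p_e\ge c\eta_jk_j^{d-1}\tau_j\theta u_{j-1}$. By (3), $\kappa_e\phi_e\le C\eta_jk_j^{d-1}\tau_j\theta^2u_{j-1}$. This proves (4).

*Step 2: an exchange.* The set $A$ minimises $F-\mu$, and $A'=B^c$ minimises $F+\mu$, each for its own sites. Denote their line fractions by $x_e$ and $y_e$. Let $D$ be the set of tree nodes in $A\setminus A'$.

Define regular competitors $A_1$ and $A_1'$ whose tree nodes are those of $A\cap A'$ and $A\cup A'$. Their sites are those of $A$ and $A'$. Their fractions are written $x_e-\delta_e+\epsilon_e$ and $y_e+\delta_e$, according to four cases.

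1. If $e$ has no end in $D$, take $\delta_e=\max(0,x_e+\phi_e-y_e)$ and $\epsilon_e=0$. Here $\delta_e$ vanishes unless $e$ is mixed in both sets, with the same orientation.
2. If $e$ has an end in $D$ and $x_e=1$, take $\delta_e=1-y_e$ and $\epsilon_e=0$.
3. If $e$ has an end in $D$, is mixed in $A$ and has $y_e=0$, take $\delta_e=x_e+\phi_e$ and $\epsilon_e=\phi_e$.
4. If $e$ has an end in $D$ and is mixed in both sets, take $\delta_e=1-y_e$ and $\epsilon_e=1-x_e-y_e$.

In all cases $\delta_e\ge0$, $|\epsilon_e|\le0.08$ and $y_e+\delta_e-x_e\ge\phi_e$. In cases 2–4, $\delta_e\ge0.46$. Lines of level at most $b$ have $\delta_e=0$.

The function $z(3-z)$ is 4-Lipschitz on the relevant range. So the contribution of a triangle to $F(A)+F(A')$ changes by at most
$$-2\tau_T\delta_T(y_T+\delta_T-x_T)+4\tau_T\sum_{e\in T}|\epsilon_e|\ \le\ -2\tau_T\delta_T\phi_T+4\tau_T\sum_{e\in T}|\epsilon_e|.$$
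Charge $4\Theta_e|\epsilon_e|$ to the line $e$. Together with the change in its own edges, this gives $2\kappa_e\phi_e\delta_e$ in case 1, zero in case 2, at most $2\kappa_e\phi_e$ in case 3, and a negative amount in case 4. Each is at most $5\kappa_e\phi_e\delta_e$. By (4),
$$F(A_1)+F(A_1')\le F(A)+F(A')-\sum_e\delta_ep_e .\tag{5}$$

*Step 3: the gain exceeds the change in field.* Moving an end of an arc by one point changes its tent by $O(n_j)$ vertices. Counting lines and triangles, the two field terms therefore change by at most
$$\sum_{e\text{ in case 1}}k_j^{5d}\Lambda_j\,\delta_e+\sum_{\text{hubs }v\in D}k_j^{5d}\Lambda_j ,\tag{6}$$
where $j$ is the level of $e$ or $v$. The apex is counted with the root. A line in case 1 with $\delta_e>0$ has $p_e\ge k_j^{-2d}\tau_jr_b/n_j\ge k_j^{6d}\Lambda_j$, which exceeds its charge.

Give a level-$j$ hub in $D$ the value $\gamma_j=\tau_ju_{j-1}\ge k_j^{8d}\Lambda_j$. Call it *active* if its children are not all in $A$. An active hub $v$ has a mixed horizontal line $aa'$ among its children. A line $av$ then has $\delta_e\ge0.46$ and $p_e\ge\gamma_j/2$, so it contributes at least $\gamma_j/5$ to (5). These lines are distinct for distinct hubs, and none is in case 1.

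An inactive hub in $D$ has at least $t_j$ children in $D$, by Lemma 4 applied to $B$. The definitions give $\gamma_j\le t_j\gamma_{j-1}/2$. So the inactive hubs carry at most half the total value of $D$. The gain in (5) from cases 2–4 is thus at least a tenth of that value, which exceeds the second sum in (6).

Minimality now forces $D=\emptyset$ and $\delta_e=0$ for all $e$. Hence $A$, advanced by $\phi$, lies in $B^c$. This gives the claims on lines and in the tree. In Version I, the tent of the advanced arc contains all neighbours of the original tent, which gives the claim inside triangles. ∎

## IV. GAUSSIAN TENSORS

Lemma 2 needs a field on all of the roughly $n_j^2$ vertices of a triangle, which is too expensive for $d\le3$. In this section we use Version II, where only lines and tree nodes need a field. The $g_v$ are independent complex Gaussian vectors with $\mathbb E\,g_vg_v^\dagger=\mathbb 1$.

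### A. A moment bound

Norms of Gaussian contractions are controlled by the norms of their *flattenings*, the matrices obtained by declaring each Gaussian leg an input or an output [18]. The usual bound loses a large factor for each leg. A forest of Bell pairs removes this loss.

**Lemma 7.** *Let a tensor have input legs, output legs, and Gaussian legs of three types: in, out and free. Suppose it is the product of a tensor $\mathcal T$ with $s$ Bell pairs on each edge of a forest. Each tree is rooted at an input leg and otherwise consists of in-legs, or is rooted at an output leg and otherwise consists of out-legs. The forest covers all in- and out-legs.*

*Let $\beta$ be the largest norm of a flattening of $\mathcal T$, let $f$ be the number of free legs, and let $\mathcal N$ be the operator obtained by contracting the Gaussian legs. Suppose $s\ge C$. Let $p\le2^{s/8}$ be even, and at least the number of input qubits and the number of forest edges. Then*
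$$(\mathbb E\|\mathcal N\|^{2p})^{1/2p}\le2p^{f/2}\beta .$$
*If all Gaussian legs are out-legs, then*
$$(\mathbb E\|\mathcal N^\dagger\mathcal N-\mathbb E\,\mathcal N^\dagger\mathcal N\|^p)^{1/p}\le4\beta^22^{-s/4}.$$

*Proof.* Wick's formula writes $\mathbb E\,\mathrm{tr}(\mathcal N^\dagger\mathcal N)^p$ as a sum over a permutation $\pi_v\in S_p$ for each Gaussian leg. Output legs carry the identity and input legs carry a cyclic shift.

In each term, apply the $2p$ copies of $\mathcal T$ and its conjugate in order. Treat a Gaussian leg as an input when its partner comes earlier. This bounds their contribution by $2^p\beta^{2p}$.

A forest edge $uv$ contributes $2^{-s|\pi_u^{-1}\pi_v|}$, where $|\pi|$ is $p$ minus the number of cycles. These increments can be summed independently, and
$$\sum_\pi2^{-s|\pi|/2}=\prod_{i<p}(1+i\,2^{-s/2})\le2^{1/p}.$$
So the forest sums to at most 2, even with $s$ halved. Each free leg contributes $p!$ terms. This proves the first bound.

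By inclusion–exclusion, centring removes exactly the terms in which some index is fixed by every $\pi_v$. In any other term, each index is moved by some increment, so the lengths of the increments total at least $p/2$. The unused half of $s$ then supplies a factor $2^{-sp/4}$. ∎

### B. Estimates that hold everywhere at once

**Lemma 8.** *There are vectors $g_v$ for $v\ne o$, and a set of vectors $g_o$ of Gaussian measure at least $1/2$, for which the following holds. Let $s\ge C$ be an integer and $\mu$ an admissible field. Let $V$ be a set of interior vertices with $\mu_v\ge6s\deg v$, such that the links meeting $V$ contain at most $q=2^{s/100}$ qubits.*

*(a) Let $U$ be disjoint from $V$, and of the form $U(X)$ or $U[\Sigma]$ with $\Sigma$ closed. Then $G_V$ preserves squared norms on $\mathcal H(U)$ up to a factor $1\pm2^{-s/10}$.*

*(b) If $A=U(X)$ and $B=U(Y)$ are disjoint, then in the normalised state $G_V\Phi$,*
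$$\alpha(A\setminus V:B\setminus V)\le C\,\alpha_\Phi(A:B)+2^{-s/10}.$$

*Proof.* First fix one instance in which $V$ is connected through shared links. Discard the links that miss $V$, and take an even $p\approx q^2$.

Let $2^{-H(S)/2}$ be the largest Schmidt coefficient of $\Phi$ across $S$. By Lemma 3, a regular set $U$ has a flat spectrum, and
$$H(S)-H(U)\ge F(S)-F(U)\tag{7}$$
whenever $S$ differs from $U$ only inside $V$. Flatness lets us write $\Pi_U=\Gamma_U\Gamma_U^\dagger$, where the partial isometry $\Gamma_U$ is $2^{H(U)/2}\Phi$ regarded as a map from $U$ to $U^c$.

Forests for Lemma 7 exist by the connectivity noted in Section III B. They are rooted at nodes outside $V$. Admissibility ensures that their edges have weight at least $s$. If a flattening reverses a set $D$ of forest legs, removing the Bell pairs increases its norm by at most $\prod_{v\in D}2^{s\deg v/2}$.

*Part (a).* Apply Lemma 7 to $G_V\Pi_U$. By (7), reversing $D\subset V$ gives a flattening of norm at most $2^{-\mu(D)/2}$. Thus $\beta\le1$. The error exceeds $2^{-s/5}$ with probability at most $2^{-p}$.

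*Part (b).* Put $M=V\setminus(A\cup B)$, and abbreviate $G_{V\cap A},G_{V\cap B}$ to $G_A,G_B$. For operators $O,O'$ on $A\setminus V$ and $B\setminus V$, put $\zeta=OG_A\Phi$ and $\zeta'=O'G_B\Phi$. Then
$$\langle O'G_V\Phi,\,OG_V\Phi\rangle=\langle\zeta',Z\zeta\rangle,\qquad Z=G_B\Pi_B\,G_M^\dagger G_M\,\Pi_AG_A^\dagger .$$
By (a), the maps $\zeta\mapsto OG_V\Phi$ and $\zeta'\mapsto O'G_V\Phi$ are nearly isometric. Therefore $\alpha\le2\|Z-Z_0\|$, where $Z_0=G_B\Phi\Phi^\dagger G_A^\dagger$ has rank one. Expand
$$Z-Z_0=G_B(\Pi_B\Pi_A-\Phi\Phi^\dagger)G_A^\dagger+\sum_{\emptyset\ne D\subset M}G_B\Pi_B\bigotimes_{v\in D}(g_vg_v^\dagger-\mathbb 1)\,\Pi_AG_A^\dagger .\tag{8}$$

For an independent copy $g'$, the vectors $g_\pm=(g\pm g')/\sqrt2$ are independent Gaussians, and $gg^\dagger-\mathbb 1=\mathbb E_{g'}(g_+g_-^\dagger+g_-g_+^\dagger)$. At a cost of $2^{|D|}$ in the moment norm, we may therefore replace each centred factor by $g_+g_-^\dagger$. This gives $2|D|$ free legs. The legs in $A\cap V$ are in-legs, and those in $B\cap V$ are out-legs.

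After removing the outer factors $\Gamma_B$ and $\Gamma_A^\dagger$, the tensor consists of one ket $\Phi$ and one bra $\Phi$, contracted outside $A\cup B\cup D$ and multiplied by $2^{(H(A)+H(B))/2}$. A flattening makes some ket legs $B_1\subset B\cap V$ and $D_1\subset D$ inputs. It makes some bra legs $A_1\subset A\cap V$ and $D_2\subset D$ outputs. Write its norm as $2^{-E/2}$.

Applying the ket first and then the bra gives
$$\begin{aligned}E&\ge H(A\cup B_1\cup D_1)+H(B\cup A_1\cup D_2)-H(A)-H(B)\\&\ge\mu(A_1)+\mu(B_1)+\mu(D_1)+\mu(D_2).\end{aligned}$$
Applying them in the opposite order gives
$$\begin{aligned}E&\ge H\big((B\setminus B_1)\cup(D\setminus D_1)\big)+H\big((A\setminus A_1)\cup(D\setminus D_2)\big)-H(A)-H(B)\\&\ge2\mu(D)-\mu(A_1)-\mu(B_1)-\mu(D_1)-\mu(D_2).\end{aligned}$$
Both use (7) and the minimality of $A$ and $B$. Averaging with weights $2/3$ and $1/3$ yields
$$E\ge\tfrac13\mu(A_1\cup B_1)+\tfrac23\mu(D).$$
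Thus $\beta\le2^{-2s|D|}$. The sum in (8) has moment norm at most $2\sum_{D\ne\emptyset}(2p\,2^{-2s})^{|D|}\le2^{-s}$.

In the first term of (8), the unreversed flattening has norm $\alpha_\Phi(A:B)$. Any other has norm at most $2\cdot2^{-\mu(A_1\cup B_1)/2}$. For $\Pi_B\Pi_A$ this is the first bound on $E$, and for $\Phi\Phi^\dagger$ it follows from stability of the empty set. Hence $\beta\le\alpha_\Phi(A:B)+2^{-s}$. By Markov's inequality, the required bound on $\|Z-Z_0\|$ fails with probability at most $2^{-p}$.

*All instances.* A bad event is specified by $s$, by $V$, and by the restrictions of $U$, or of $A$ and $B$, to at most $q$ nodes. A connected $V$ containing a given vertex is specified by at most $q$ binary decisions in a breadth-first search. So at most $2^{3q}$ events of a given $s$ involve that vertex.

If $o\in V$, replace the bad event by the event that its conditional probability over $g_o$ exceeds $2^{-p/2}$. This has probability at most $2^{-p/2}$. Assign $x_E=2^{-4q}$. At each vertex these numbers sum, over all $s\ge C$, to at most $1/8$. Since $2^{-p/2}\le2^{-4q}(7/8)^q$, the local lemma applies. A union bound then leaves at least half of the vectors $g_o$.

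A general $V$ has at most $q$ connected classes, and the state factorises over them. The factors in (a) multiply, and (b) follows from Lemma 1. ∎

## V. CLUSTERING STATES WITH VOLUME-LAW ENTANGLEMENT

### A. Parameters and a final tool

Each site holds $4W_1$ qubits. We take this number to be a $d$-th power and spread the qubits over a cube, so that $N=4W_1r_J^d$. Since $\sum_j\eta_j\le1$, we have $W_{J+1}\ge cN$.

For $d\ge3$, take $k_j=3^{j+j_0}$ and $\eta_j=(j+j_0)^{-2}$, with $j_0$ a large constant. Then $\log r_j$ grows as $j^2$, so
$$k_j=r_j^{o(1)},\qquad n_j=r_j^{1+o(1)},\qquad\tau_j=W_1r_j^{d-o(1)}\tag{9}$$
as $j\to\infty$, uniformly in $J$. We take $W_1$ to be a sufficiently large constant, which takes care of the inequalities below at small $j$.

**Lemma 9.** *Suppose no link meets both $U_1$ and $U_2$, and $V\cap U_2=\emptyset$. Suppose $G_{V\setminus U_1}$ preserves squared norms on $\mathcal H(U_1\cup U_2)$ up to a factor $1\pm\varepsilon$. Then there is an operator $\rho$ such that, for every unit vector $\chi\in\mathcal H(U_2)$, the reduction of $G_V\chi$ to $U_1\setminus V$ lies between $(1-\varepsilon)\rho$ and $(1+\varepsilon)\rho$. The same holds for $G_V\Phi$.*

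*Proof.* The vector $\chi$ agrees with $\Phi$ on all links meeting $U_1$. So the reduction $\rho$ of $G_{V\cap U_1}\chi$ to $U_1\setminus V$ is independent of $\chi$. The remaining part of this vector is supported on $\mathcal H(U_1\cup U_2)$, where the hypothesis applies. Finally, tracing $U_2$ out of $\Phi$ leaves a mixture of such vectors $\chi$. ∎

### B. Four or more dimensions

Use Version I with $b=0$ and $\lambda=1/2$. All degrees in a level-$j$ cell are polynomial in $k_j$, so Lemma 2 requires a field $r_j^{o(1)}\log W_1$. By (9), admissibility allows $\Lambda_j/n_j^2=W_1r_j^{d-3-o(1)}$. At the apex we can take $Q=\lfloor\Lambda_J\rfloor-C=L^{d-1-o(1)}$.

Lemmas 2 and 6 give $\alpha\le1/2$ for sets of sites at distance at least 2. By Lemma 1, $\alpha\le2^{-(\ell-1)}$ at site distance $\ell$. This proves (i) for every $g_o$ in a subspace of dimension $2^Q$.

### C. Two dimensions

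Use Version II with $b=0$. Let every $k_j$ be the least power of 3 above $J^J$, and let $\eta_j=1/J$. Then $\Lambda_j/n_j$ and all the ring parameters $m$ are at least $W_1J^{-O(J)}$.

Take $s=J^{CJ}$, $W_1=s^2$ and $\lambda=2^{-s}$, with $C$ large. The ring states exist, the field $6s\deg v$ is admissible, and the entire link state has fewer than $2^{s/100}$ qubits. Contract all interior vertices with the vectors of Lemma 8.

For sets of sites at distance at least 2, Lemmas 1, 3 and 6 give $\alpha_\Phi(A:B)\le\lambda$. Lemma 8 then gives $\alpha\le2^{-s/20}$. Each site is a square of side $2s$, so Lemma 1 gives $\alpha\le2^{-\ell/80}$ at qubit distance $\ell\ge8s$. Since $\log N=\Theta(J^2\log J)$, this proves (i). The bound on $\alpha$ passes to tensor products, which justifies the tiling in the main text.

### D. Three dimensions

Here the lowest tensors have constant size, so their errors cannot be summed over the lattice. We turn the network into an exactly isometric circuit and use its causal cones, as in entanglement renormalisation [19].

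*The state.* Use Version II with $\lambda=2^{-\sqrt{r_j}}$ on level-$j$ triangles. These ring states exist because $m=W_1r_j^{1-o(1)}$. Put $s_b=\lceil\sqrt{W_1}\,r_b^{3/2}\rceil$. Let $\mu^{(b)}$ equal $6s_b\deg v$ on the apex and on cells of level at least $b$, and zero elsewhere. It is admissible at base $b$, since $\Lambda_j/n_j\ge W_1r_br_j^{1-o(1)}$ for $j\ge b-1$.

Order the hubs from the top level downwards. Within a level, first take those whose parent has even coordinate sum. For a hub $v$, let $\Sigma$ consist of $o$ and the earlier hubs. This set is closed. The *gate* of $v$ contracts $U[\Sigma\cup\{v\}]\setminus U[\Sigma]$. It maps $\mathcal H(U[\Sigma])$ to $\mathcal H(U[\Sigma\cup\{v\}])$ and acts only on edges, lines and triangles incident to $v$.

By Lemma 8(a), a level-$j$ gate is within $2^{-s_j/10}$ of an isometry. Replace it by the isometry in its polar decomposition. Our states are the outputs of this circuit on the normalised inputs $G_{\{o\}}\Phi$, with $g_o$ as in Lemma 8.

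Two gates share a link only if their hubs share a cell. The *past* of a set of hubs is obtained by repeatedly adding earlier hubs that share a cell with a member, and finally adding $o$. Within one level, a chain of such additions changes parent at most once. So the level-$j$ part of the past stays within distance $Cr_{j+1}$ of its starting set.

*Removing the lower levels.* Let $X,Y$ be sets of sites at a large distance $\ell$. We show that $\mathrm{Cor}(X:Y)\le2^{-\ell^{5/4}}$ whenever $|X|\le2^{C\ell}$. This implies (i), because that bound is trivial when both regions are larger or when $\ell$ is bounded.

Fix a large constant $C'$ and the largest $b$ with $10C'r_b\le\ell$. Then $\ell=r_b^{1+o(1)}$. Let $X_1$ and $X_2$ be the neighbourhoods of $X$ of radii $C'r_b$ and $2C'r_b$. Using the field $\mu^{(b)}$, put $A=U(X_1)$ and $B=U(X_2^c)$. Lemmas 1, 3 and 6 give
$$\alpha_\Phi(A:B)\le2^{-r_b^{3/2}}.\tag{10}$$

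Let $\psi_b$ be the state after all gates of level at least $b$. Pull $O_X$ and $O_Y$ back through the remaining gates. They become contractions $O$ and $O'$ on links in cells of level at most $b$, within distance $Cr_b$ of $X$ and $Y$. By Lemma 4, these links lie in $A$ and $B$ respectively. It remains to bound the covariance of $O$ and $O'$ in $\psi_b$.

*Isolating the relevant gates.* Let $\Sigma_1$ be the smallest closed set containing $X_2$. By Lemma 4, $B^c\subset U[\Sigma_1]$. A level-$j$ hub can belong to $\Sigma_1$ only if $|X_2|\ge t_1\cdots t_j\ge r_j$.

Let $\Sigma'$ be the past of the hubs of level at least $b$ that share a cell with a hub of $\Sigma_1$. Let $h$ be the least level with $r_{h-1}>|X_2|$. Let $\Sigma_2$ be the part of $\Sigma'$ at levels $h$ and above, including $o$. If there is no such level, put $\Sigma_2=\emptyset$. Then $\Sigma_1\cup\Sigma_2$ is closed, and no link meets both $U[\Sigma_1]$ and $U[\Sigma_2]$. Define
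$$V=U[\Sigma']\setminus U[\Sigma_2].$$
By the bound on the extent of the past, the links meeting $V$ hold at most $|X_2|^C\le2^{C\ell}$ qubits. For large $\ell$, Lemma 8 therefore applies to $V$ and its subsets with $s=s_b$.

Let $\psi'$ be $\psi_b$ with the original, uncorrected gates restored on $\Sigma'\setminus\Sigma_2$. Then
$$\|\psi'-\psi_b\|\le2^{C\ell-s_b/10}.\tag{11}$$
The gates outside $\Sigma'$ can be applied last. They are isometries and touch no link meeting $U[\Sigma_1]$. So the reduction of $\psi'$ to $\Omega=B^c\setminus V$ equals that of $G_V\chi$, where $\chi\in\mathcal H(U[\Sigma_2])$ is the output of the gates in $\Sigma_2$.

Let $\psi_*$ be the normalised state $G_V\Phi$. By Lemmas 8(a) and 9, the reductions to $\Omega$ satisfy
$$\rho_\Omega(\psi')\le2\rho_\Omega(\psi_*).\tag{12}$$
If $\Sigma_2=\emptyset$, the two reductions are proportional and (12) is immediate.

*The correlation bound.* Let $P$ project onto the support of $\rho_\Omega(\psi_*)$, and put $a=\langle\psi_*,O\psi_*\rangle$. By Lemma 8(b) and (10),
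$$\|P(O-a)\psi_*\|\le\varepsilon:=C2^{-r_b^{3/2}}+2^{-s_b/10}.$$
The operator $P(O-a)$ acts on $\Omega$, so (12) gives $\|P(O-a)\psi'\|\le\sqrt2\,\varepsilon$. Equation (12) also gives $P\psi'=\psi'$, and $P$ commutes with $O'$. Hence both $\langle O'(O-a)\rangle$ and $\langle O-a\rangle$ are at most $2\varepsilon$ in modulus in $\psi'$. With (11),
$$\mathrm{Cor}(X:Y)\le C\big(\varepsilon+2^{C\ell-s_b/10}\big)\le2^{-\ell^{5/4}}$$
for large $\ell$. This proves (i).

### E. Reductions, entropy and the number of states

**Theorem 10.** *For every $d\ge2$ and all sufficiently large $J$, the constructions above give a subspace $\mathcal C$ of dimension at least $2^{cN}$ and a family $\mathcal F\subset\mathcal C$ with properties (i)–(iv) of the main text.*

*Proof.* Let $\mathcal V$ map $\mathcal H(\{o\})$ to the sites by contracting all interior vertices except $o$. For $d=3$, use the corrected circuit. This map is an isometry for $d\ge3$, and is isometric up to a factor $1\pm2^{-s/10}$ for $d=2$. Its range $\mathcal C$ has dimension $2^{W_{J+1}}\ge2^{cN}$ and contains the states of Sections V B–D, which satisfy (i).

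For (ii), fix a box with sides at most $L/4$. Let $\Sigma_1$ consist of the level-$(J-1)$ hubs within distance $Cr_{J-1}$ of the box, together with all their descendants. There are at most $(k_J/4+C)^d<t_J$ such hubs, so $\Sigma_1\cup\{o\}$ is closed. Apply Lemma 9 with $U_1=U[\Sigma_1]$ and $U_2=\{o\}$.

For $d\ge4$ the error is zero, and for $d=2$ it is $O(2^{-s/10})$. For $d=3$, first pull observables on the box back through the gates below level $J-1$. They remain supported in $U_1$. Then restore the uncorrected gates at the top two levels, and use Lemma 8(a) with $s=s_{J-1}$. The total error is at most $2^{-L}$.

For (iii), the maximally mixed state on $\mathcal C$ has entropy $W_{J+1}$. By subadditivity, the entropies of its reductions to the boxes of a partition sum to at least $W_{J+1}$. By (ii) and Fannes's inequality, replacing it by any state of $\mathcal C$ changes this sum by $o(1)$.

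For (iv), the input directions for which (i) holds fill at least half of the unit sphere in a space of dimension $\Delta$. Here $\Delta=2^{W_{J+1}}$ for $d=2,3$, and $\Delta=2^Q$ for $d\ge4$. The unit vectors with fidelity above $1/4$ to a fixed one have measure $(3/4)^{\Delta-1}$. A greedy choice therefore yields at least $\frac12(4/3)^{\Delta-1}$ good inputs with pairwise fidelities at most $1/4$. Their normalised images under $\mathcal V$ have pairwise fidelities at most $1/2$ and form $\mathcal F$. ∎
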